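# Per-Team Position Limits for Pricing Tournament Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Pennock price a tournament prediction market by importance sampling, assuming that all prices stay within a constant factor of those predicted by pairwise win rates. We ask how much trading can be allowed if the market maker instead limits the shares outstanding on each team. Consider an LMSR market with liquidity $b$ on $n$ teams that opens at win rates in $[\delta,1-\delta]$, and in which each traded security depends on how far at most $k$ teams advance. For each fixed $k\ge2$, assuming NP $\ne$ RP, the largest per-team limit under which all such markets can be priced with additive error in polynomial time is $\Theta(b\max\{\delta,1/\log n\})$. Our algorithm is a Markov chain with constant spectral gap that repeatedly replays part of the tournament. When all win rates are $1/2$, any fixed limit below $b/2$ gives an FPRAS for every DNF security, with no bound on $k$. For general win rates, no fixed positive limit gives such an FPRAS unless NP = RP.

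## 1 Introduction

A combinatorial prediction market for a tournament sells securities such as "\$1 if Duke advances further than Kansas". Under Hanson's *logarithmic market scoring rule (LMSR)* [10], the market maker keeps a probability distribution over all brackets and quotes the probability of a security as its price. Selling $q$ shares multiplies the weight of each bracket on which the security pays by $e^{q/b}$, where $b$ is the *liquidity*. Computing combinatorial LMSR prices is #P-hard in general [5]. Exact algorithms are known for restricted classes of tournament securities [6; 16].

Xia and Pennock [20] gave a fully polynomial randomized approximation scheme (FPRAS) for any security in disjunctive normal form (DNF). They sample brackets from the distribution $\pi_h$ defined by pairwise win rates $h$, and assume that $\pi_h$ matches the market's distribution within a factor $c$ on every bracket. Their sample size grows as $c^4$.

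In a market that opens at $\pi_h$, this assumption is a position limit on the entire market: the market maker's payout may vary by at most $2b\ln c$ across brackets. A modest bet on each first-round match already makes $c$ exponential in the number $n$ of teams. A bookmaker would more naturally cap the action on each team separately, which is easy to enforce and lets the total volume grow with the tournament. *How large can that cap be, and how does it depend on the win rates?*

**Our contribution.** The answer is governed by the probability of the least likely upset. Suppose all win rates lie in $[\delta,1-\delta]$, and let
$$L=\min\{\log_2 n,\ 1/\delta\}.$$
Roughly, $L$ is the length of the longest winning streak that can be relied on. One early result can then decide the fates of about $L$ later opponents, so the bets on all of them act on that one result. We prove that this is the only obstacle, up to a constant factor for fixed $k$.

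- If each traded security names at most $k$ teams and each team carries at most $b/(35kL)$ shares, every security can be priced with additive error in polynomial time. For fixed $\delta>0$ we obtain an FPRAS for securities naming a bounded number of teams (Theorem 1).
- If the limit is a sufficiently large constant times $b/L$, pricing with constant additive error is NP-hard, already for $k=2$ (Theorem 3).
- If all win rates are $1/2$, which is the usual uniform opening of LMSR, any fixed limit below $b/2$ gives an FPRAS for every DNF, however many teams the securities name (Theorem 2). Any fixed limit above $b$ is intractable unless NP = RP (Theorem 4).
- For every fixed $0<\delta<1/2$ and every fixed positive limit, there is no FPRAS even for a single clause unless NP = RP (Theorem 5).

For fixed $k$, our limit permits $c=e^{\Omega(n/L)}$, whereas the bound of [20] is polynomial only for polynomial $c$. There are two costs. Their hypothesis permits larger positions on a few teams, and for general win rates our guarantee for arbitrary DNFs is only additive. Theorem 5 shows that the second cost is unavoidable. We have not optimized the constant 35.

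**Other related work.** Kroer et al. [13] remove arbitrage by integer programming, without a polynomial bound on the running time. Hossain et al. [11] use range-query structures, with running times measured in the number of outcomes, which is $2^{n-1}$ here. Moshrefi et al. [15] replace the joint LMSR by a low-order market maker for parlays. We keep the LMSR and restrict the positions.

Our question also concerns weakly interacting spin systems. The criteria of Simon [17], Barvinok [2], and Guo and Pan [9] bound the interactions involving each variable. They do not apply directly, because $\pi_h$ is not a product distribution and every traded security may involve the final.

Our chain is an instance of the event-field dynamics of Chen et al. [4, Remark 1.5], which descends from the Swendsen–Wang algorithm [8; 19]. Section 5 adapts the localization method of Chen and Eldan [7] and the trickle-down argument of Anari, Koehler, and Vuong [1]. The main new ingredients are the events on which we run the chain, their variance bound (Section 6), and the matching reductions (Section 8).

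## 2 Preliminaries

### 2.1 Tournaments and Win Rates

There are $n=2^m$ teams, with $m\ge2$. The matches form a binary tree. Each match $a$ has two *feeders*, which are matches of the previous round or, in round 1, teams. As in [20], a variable $x_a\in\{0,1\}$ says which feeder supplies the winner, and a *bracket* is a valuation $x$ of all the variables. The *route* of a team consists of the $m$ matches it would play on its way to the title. Let $r_T(x)$ be the number of matches that team $T$ wins.

Team $T$ beats $T'$ with probability $h(T,T')=1-h(T',T)\in[\delta,1-\delta]$, where $0\le\delta\le1/2$. Playing the matches round by round gives the distribution $\pi_h$ over brackets. We put $L=\min\{m,1/\delta\}$, with $1/0=\infty$. Note that $L\ge2$.

### 2.2 LMSR Markets with Position Limits

A *security* is a function $F$ from brackets to $\{0,1\}$, given in a form that can be evaluated in polynomial time. Each traded security *names* a nonempty set of teams, and its payoff depends only on the values $r_T$ of those teams.

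**Example 1** The five types of securities listed in [20, Proposition 3] name at most three teams each. For instance, "$T$ advances further than $T'$" is $r_T>r_{T'}$. If the routes of $T$ and $T'$ join in round $j$, then "$T$ meets $T'$" is $\min\{r_T,r_{T'}\}\ge j-1$. The security "at least half of the first-round favorites advance", which [20] singles out as unlikely to have a short DNF, names $n/2$ teams. □

The market opens at $\pi_h$. The input lists $h$, $b$, and the net number $q_F$ of shares sold of each traded security $F$, all rational. The cost function is
$$C(q)=b\ln\sum_x\pi_h(x)\exp\Big(\sum_F q_FF(x)/b\Big).$$

**Definition 1** *The* exposure *of the market is $\lambda=\max_T\sum_{F\text{ names }T}|q_F|/b$.*

A short position in $F$ equals a long position in its complement plus a fixed payment. For our algorithms we may therefore assume $q_F\ge0$. Write
$$w_F=q_F/b,\qquad H=\sum_F w_FF,\qquad Z=\mathbb E_{\pi_h}e^H,\qquad \mu(x)=\pi_h(x)e^{H(x)}/Z .$$
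The *price* of any security $F$, traded or not, is $\mu(F)$. We have $0\le H\le\lambda n$.

Flipping one variable $x_a$ exchanges the values $r_T$ of the two teams that play $a$, and leaves all other values $r_T$ unchanged. Hence one flip changes $H$ by at most $2\lambda$.

Let $\mu_s\propto\pi_he^{sH}$. Then
$$\ln Z=\int_0^1\mathbb E_{\mu_s}H\,ds. \tag{1}$$
The integrand is nondecreasing and lies in $[0,\lambda n]$, so a Riemann sum with $\lceil\lambda n/\epsilon\rceil$ terms has error at most $\epsilon$.

### 2.3 Markov Chain Monte Carlo

We use the following standard facts (see, e.g., [14]).

**Lemma 1** *Let $(X,S)$ be finite random variables with $X\sim\mu$. Consider the chain that draws $S$ given $X$, and then a new $X$ given $S$. It is reversible for $\mu$ and has nonnegative eigenvalues. Its spectral gap is at least $\gamma$ if $\mathbb E\,\mathrm{Var}(f(X)\mid S)\ge\gamma\,\mathrm{Var}f(X)$ for all $f$. In that case, from a starting distribution that is pointwise at most $\Lambda\mu$, the total variation distance to $\mu$ after $t$ steps is at most $\sqrt\Lambda(1-\gamma)^t$.*

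An *FPRAS* returns an estimate with relative error $\epsilon$, with probability at least $3/4$, in time polynomial in $1/\epsilon$ and the input size. An *additive scheme* is defined in the same way with additive error $\epsilon$. Taking medians amplifies the success probability.

### 2.4 Two Hard Cut Problems

For a graph $(V,E)$ and $\sigma\in\{0,1\}^V$, let $\mathrm{cut}(\sigma)$ be the number of edges whose endpoints receive different values.

**Fact 1** (Berman and Karpinski [3]) *There is a rational constant $0<\eta\le1/4$ such that it is NP-hard to estimate the maximum cut of a 3-regular graph within additive error $4\eta|E|$.*

**Fact 2** (Sly and Sun [18]) *Fix $d\ge3$ and $\beta>d/(d-2)$. Unless NP = RP, there is no FPRAS for $\sum_\sigma\beta^{\mathrm{cut}(\sigma)}$ on $d$-regular graphs.*

## 3 Overview of Our Algorithm

We regard each match as being decided, with probability $2\delta$, by a fair coin that ignores who is playing. Such a match is *lucky*, and the others are *ordinary*. To certify the winner of a lucky match, we need not know its opponent.

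**Definition 2** *Given a bracket and the set of lucky matches, define sets of matches as follows. For a team $T$, let $W(T)=\emptyset$. For a match $a$ whose winner comes from feeder $c$ and whose loser comes from feeder $c'$, let*
$$W(a)=\begin{cases}\{a\}\cup W(c)&\text{if $a$ is lucky,}\\ \{a\}\cup W(c)\cup W(c')&\text{if $a$ is ordinary.}\end{cases}$$
*The* record *$R(T)$ of the team $T$ that loses $a$ is $\{a\}\cup W(c')$ if $a$ is lucky, and $W(a)$ if $a$ is ordinary. The record of the champion is $W(\text{final})$.*

**Example 2** Suppose $T_1$ beats $T_2$ in match $a$, $T_3$ beats $T_4$ in match $a'$, and $T_3$ beats $T_1$ in the final $f$. If $f$ is lucky, then $R(T_1)=\{f,a\}$ and $R(T_3)=\{f,a'\}$. If $f$ is ordinary, both records are $\{f,a,a'\}$. □

Each step of our chain selects some securities that currently pay, freezes the records of the teams they name, and replays everything else.

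**Algorithm 1: Replay**

> **Input:** $h$, $\delta$, the weights $w_F$, and a bracket $x$.
> **Output:** A new bracket $x'$.
> 1. Mark each match lucky, independently, with probability $\delta/h(T,T')$, where $T$ is its winner and $T'$ its loser under $x$.
> 2. Select each traded $F$ with $F(x)=1$, independently, with probability $1-e^{-w_F}$.
> 3. Let $K$ be the union of the records of all teams named by selected securities.
> 4. Play the tournament round by round. If $a\in K$, put $x'_a=x_a$. Otherwise draw $x'_a$ using the win rate of the two teams that now play $a$.
> 5. **return** $x'$.

**Theorem 1** *Suppose all win rates lie in $[\delta,1-\delta]$, every traded security names at most $k$ teams, and $\lambda\le1/(35kL)$. Then Algorithm 1 has stationary distribution $\mu$ and spectral gap at least $1/2$. Moreover:*

*(a) there is an additive scheme for the price of any security;*

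*(b) there is an additive scheme for $C(q)/b$;*

*(c) for fixed $\delta>0$ and fixed $k'$, there is an FPRAS for the price of any security that names at most $k'$ teams.*

**Theorem 2** *Suppose $h\equiv1/2$ and $\lambda<1/2$. The traded securities may name any number of teams. Then Algorithm 1, with $\delta=1/2$, has stationary distribution $\mu$ and spectral gap at least $1-2\lambda$. If $\lambda$ is bounded by a constant below $1/2$, then (a) and (b) hold, and there is an FPRAS for the price of any DNF formula in the variables $x_a$.*

Section 4 expresses the chain in terms of independent coins. Section 5 reduces its spectral gap to a variance bound for those coins, and Section 6 proves that bound. Section 7 completes the two proofs.

## 4 The Tournament as Independent Coins

Give each match $a$ an independent coin $U_a$. With probability $\delta$ each, the coin is "lucky, side 0" or "lucky, side 1". Otherwise it is ordinary and contains a result for every pair of teams that could meet at $a$. These results are independent, and $T$ beats $T'$ with probability $(h(T,T')-\delta)/(1-2\delta)$.

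Discard values of probability zero. Let $\Omega$ be the resulting finite product space and $P$ its product distribution. The coins determine a bracket with distribution $\pi_h$, and we view securities, $H$, and the sets of Definition 2 as functions of $U$.

Induction on the round gives the following properties.

- **(P1)** If $U'$ agrees with $U$ on $W(a)$, then $W(a)$ and the winner of $a$ are the same under $U'$ as under $U$. Consequently, if $U'$ agrees with $U$ on $R(T)$, then $R(T)$ and $r_T$ are the same.
- **(P2)** If $c\in W(d)$, then $W(c)\subseteq W(d)$. Any two sets $W(c)$ and $W(d)$ are nested or disjoint.
- **(P3)** For a match $i$ in the subtree of $c$, we have $i\in W(c)$ exactly when no match after $i$ on the path from $i$ to $c$ is lucky in favor of its feeder off that path.

A *subcube* $D$ is obtained by fixing the coins of a set of matches, called its *support*. It is *closed* if, throughout $D$, every ordinary match $d$ in the support has $W(d)$ inside the support. Nonempty intersections of closed subcubes are closed. We write $P_D$ for $P$ conditioned on $D$. It is again a product distribution.

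Let $F$ be a traded security and let $F(U)=1$. Fixing the coins of $U$ on the records of all teams named by $F$ gives a subcube, which we call a *cell* of $F$. By (P1), the cells of $F$ partition the event $F=1$. By (P2), they are closed. Give each cell $B$ of $F$ the weight $w_B=w_F$, and keep cells of different securities distinct. Then
$$H=\sum_B w_B\mathbf 1_B .$$

Now draw $U$ with probability proportional to $P(U)e^{H(U)}$. Form a set $S$ by including each cell $B$ that contains $U$, independently, with probability $1-e^{-w_B}$.

**Proposition 1** *Given $S$, the law of $U$ is $P_D$, where $D$ is the intersection of the cells in $S$ (and $D=\Omega$ if $S=\emptyset$). Algorithm 1 is the chain of Lemma 1 for the pair consisting of the bracket and $S$.*

**Proof.** The likelihood of $S$ is proportional to $\mathbf 1_D(U)\exp(-\sum_{B\notin S}w_B\mathbf 1_B(U))$. The cells in $S$ have constant indicators on $D$, so this is proportional to $\mathbf 1_De^{-H}$. This proves the first claim.

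Given the bracket, $H$ is constant and the coins are independent. A match in which $T$ beats $T'$ is then lucky with probability $\delta/h(T,T')$. Thus steps 1–3 produce the support $K$ of $D$ with the correct law.

Under $P_D$, a lucky match in $K$ keeps its value. An ordinary match in $K$ keeps its two participants, by closedness and (P1), and hence also keeps its value. All other coins are fresh. This is step 4. □

## 5 From a Variance Bound to Rapid Mixing

The next lemma lets us verify an inequality under $P_D$, where no trading has taken place, and draw a conclusion about the market.

**Lemma 2** *Let $\kappa<1$. Suppose that, for every closed subcube $D$ and all real numbers $g_B$,*
$$\mathrm{Var}_{P_D}\Big(\sum_B w_Bg_B\mathbf 1_B\Big)\le\kappa\sum_B w_Bg_B^2P_D(B). \tag{2}$$
*Let $D$ be closed, draw $U$ with probability proportional to $P_D(U)e^{H(U)}$, and form $S$ as above. Then $\mathbb E\,\mathrm{Var}(f(U)\mid S)\ge(1-\kappa)\mathrm{Var}f(U)$ for every $f$.*

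**Proof.** For $s\in[0,1]$, let $\mu_{D,s}\propto P_De^{sH}$. Draw $U\sim\mu_{D,s}$ and give each cell an independent exponential clock of rate $w_B$. For $t\le s$, let $S_t$ consist of the cells that contain $U$ and whose clocks have rung by time $t$. Let $D_t$ be the intersection of $D$ with these cells. As in Proposition 1, the law of $U$ given the history up to time $t$ is
$$\nu_t=\mu_{D_t,\,s-t}.$$
In particular, it depends only on $S_t$, and $\nu_s=P_{D_s}$.

Let $\gamma(s)$ be the largest number such that
$$\mathbb E\,\mathrm{Var}(f\mid S_s)\ge\gamma(s)\,\mathrm{Var}_{\mu_{D,s}}f$$
for all closed $D$ and all $f$. We may assume $|\Omega|>1$. For each of the finitely many $D$, both variances are quadratic forms that depend continuously on $s$. They are positive definite on functions on $D$ modulo constants, since $S_s=\emptyset$ has positive probability. Hence $\gamma$ is positive and continuous. We must show that $\gamma(1)\ge1-\kappa$.

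*Step 1: the information in one cell.* Let $\nu=\mu_{D,s}$ and $G=\sum_Bw_Bg_B\mathbf 1_B$. Apply the definition of $\gamma$, then (2) on $D_s$, and then the identity $\mathbb E\,P_{D_s}(B)=\nu(B)$. This gives
$$\mathrm{Var}_\nu G\le\frac{\kappa}{\gamma(s)}\sum_Bw_Bg_B^2\nu(B).$$
Choose $g_B=\nu(f\mid B)-\nu(f)$, with $g_B=0$ if $\nu(B)=0$. Then $\mathrm{Cov}_\nu(f,G)=\sum_Bw_Bg_B^2\nu(B)$, so Cauchy–Schwarz yields
$$\sum_Bw_B\,\nu(B)\big(\nu(f\mid B)-\nu(f)\big)^2\le\frac{\kappa}{\gamma(s)}\mathrm{Var}_\nu f. \tag{3}$$

*Step 2: the rate at which variance is lost.* Let $v(t)=\mathbb E\,\mathrm{Var}_{\nu_t}f$, a smooth function of $t$. By the law of total variance, $v(t)-v(t+\tau)$ is the expected conditional variance of $\nu_{t+\tau}(f)$ given $S_t$.

During the next $\tau$ units of time, a given new cell $B$ is the only arrival with probability $\tau w_B\nu_t(B)+O(\tau^2)$. The mean of $f$ then becomes $\nu_t(f\mid B)+O(\tau)$. With no arrival the mean moves by $O(\tau)$, and two arrivals have probability $O(\tau^2)$. Therefore
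$$v'(t)=-\mathbb E\sum_Bw_B\,\nu_t(B)\big(\nu_t(f\mid B)-\nu_t(f)\big)^2\ge-\frac{\kappa}{\gamma(s-t)}\,v(t).$$
Here the cells already in $S_t$ contribute zero, and we applied (3) to $\nu_t$.

*Step 3: solving the inequality.* Integrating over $[0,s]$ gives
$$\gamma(s)\ge\Psi(s):=\exp\Big(-\int_0^s\frac{\kappa}{\gamma(u)}\,du\Big).$$
Hence $\Psi'=-\kappa\Psi/\gamma\ge-\kappa$. Since $\Psi(0)=1$, we obtain $\gamma(1)\ge\Psi(1)\ge1-\kappa$. □

## 6 Bounding the Variance

Fix a closed subcube $D$ with support $K$. All expectations in this section are under $P_D$. We discard cells disjoint from $D$ and put $G=\sum_Bw_Bg_B\mathbf 1_B$.

Given an order of the matches, let $\Delta_iY$ be the change in the conditional expectation of $Y$ when coin $i$ is revealed. Then $\mathrm{Var}\,Y=\sum_i\mathbb E(\Delta_iY)^2$, and $\Delta_iY=0$ for $i\in K$.

### 6.1 Equal Win Rates

**Proposition 2** *If $\delta=1/2$, then (2) holds with $\kappa=2\lambda$.*

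**Proof.** Every match is lucky, so $U$ is the bracket and $R(T)$ is the set of matches that $T$ plays. Reveal earlier rounds first. Write $G=\sum_Fw_FG_F$, where $G_F$ is the sum of $g_B\mathbf 1_B$ over the cells of $F$.

The two teams that play $i$ are known before coin $i$ is revealed. If $F$ names neither of them, flipping that coin does not change $G_F$, so $\Delta_iG_F=0$. The remaining securities have total weight at most $2\lambda$. By Cauchy–Schwarz,
$$(\Delta_iG)^2\le2\lambda\sum_Fw_F(\Delta_iG_F)^2.$$
Taking expectations and summing over $i$ gives $\mathrm{Var}\,G\le2\lambda\sum_Fw_F\,\mathbb E\,G_F^2$. This is (2), because the cells of $F$ are disjoint. □

### 6.2 Arbitrary Win Rates

In general, a match can lie in the records of many teams. These teams leave the tournament along a path that is cut at each unfixed match with probability $\delta$. We exploit this by revealing the tournament backwards.

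**Proposition 3** *If every traded security names at most $k$ teams, then (2) holds with $\kappa=5k(2L+3)\lambda$.*

**Proof.** Reveal later rounds first, starting with the final.

*Step 1: splitting cells into pieces.* By Definition 2, the support of a cell $B$ is a union of at most $k$ sets $W(c)$ and at most $k$ single lucky matches. Let $\mathcal W(B)$ consist of the matches $c$ for which $W(c)$ is maximal among these sets and is not contained in $K$. Let $\mathcal A(B)$ consist of the single matches that lie in none of these sets.

By (P2), each match of the support outside $K$ lies in exactly one *piece*: a singleton $\{a\}$ with $a\in\mathcal A(B)$, or a set $W(c)$ with $c\in\mathcal W(B)$. Define
$$X_a=\sum_{B:\,a\in\mathcal A(B)}w_Bg_B\mathbf 1_B,\qquad Y_c=\sum_{B:\,c\in\mathcal W(B)}w_Bg_B\mathbf 1_B .$$

Suppose $U\in B$. If $a\in\mathcal A(B)$, the security of $B$ names the loser of $a$. If $c\in\mathcal W(B)$, it names one of the two teams that play $c$. Each security has at most one cell containing $U$. The exposure bound and Cauchy–Schwarz therefore give, pointwise,
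$$X_a^2\le\lambda\sum_{B:\,a\in\mathcal A(B)}w_Bg_B^2\mathbf 1_B,\qquad Y_c^2\le2\lambda\sum_{B:\,c\in\mathcal W(B)}w_Bg_B^2\mathbf 1_B . \tag{4}$$

*Step 2: the effect of one coin.* For $i\notin K$, we claim that
$$\Delta_iG=\Delta_iX_i+\sum_{c:\ i\in W(c)}\Delta_iY_c , \tag{5}$$
where $W(c)$ is evaluated at $U$.

Indeed, $\Delta_i\mathbf 1_B$ vanishes unless $i$ is in the support of $B$ and $U$ agrees with $B$ on the part of that support revealed before $i$. Suppose both conditions hold and $c\in\mathcal W(B)$. Follow the path from $c$ toward $i$. As long as the path stays in the piece of $B$ rooted at $c$ and has not reached $i$, the coins of $U$ and $B$ agree. By (P3), $i$ lies in that piece exactly when $i\in W(c)$ under $U$. So the right side of (5) counts $B$ exactly once.

The matches $c$ with $i\in W(c)$ form an initial segment of the path from $i$ to the final. Call this segment the *run* of $i$. Suppose $c\ne i$ is in the run and $\Delta_iY_c\ne0$. Then $U$ agrees, on the coins revealed before $i$, with some cell $B$ having $c\in\mathcal W(B)$. By Definition 2, one of three cases holds: $c$ is ordinary, $c$ is the final, or the next match is lucky against the winner of $c$. In the last two cases, $c$ is the last match of the run.

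Let $N_c$ be the number of ordinary matches $d\ne c$ with $c\in W(d)$. For $c$ in the run, $N_c$ counts the ordinary matches after $c$ in the run. Hence the ordinary matches of the run have distinct values of $N_c$.

Put $\rho=1-1/(2L)$. Give the term $\Delta_iY_c$ in (5) the weight $\rho^{N_c}$, and give $\Delta_iX_i$ the weight 1. Among the nonzero terms, the ordinary matches have total weight at most $1/(1-\rho)=2L$. The only other possibilities are $\Delta_iX_i$, the match $i$ itself, and the last match of the run. Weighted Cauchy–Schwarz gives
$$(\Delta_iG)^2\le(2L+3)\Big[(\Delta_iX_i)^2+\sum_{c:\ i\text{ in the subtree of }c}\rho^{-N_c}(\Delta_iY_c)^2\Big].$$

By (P3), $N_c$ is known before any coin in the subtree of $c$ is revealed. The increments $\Delta_iY_c$ for $i$ in that subtree are therefore orthogonal conditionally on $N_c$. Summing over $i$, we obtain
$$\mathrm{Var}\,G\le(2L+3)\Big[\sum_a\mathbb E\,X_a^2+\sum_c\mathbb E\big(\rho^{-N_c}Y_c^2\big)\Big]. \tag{6}$$

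*Step 3: conditioning on a cell does not prolong the run.* We claim that
$$\mathbb E(\rho^{-N_c}\mid B)\le2\qquad\text{for every }c\in\mathcal W(B). \tag{7}$$

Let $U\in D\cap B$, and let $d$ be a match counted by $N_c$. If $d\in K$, closedness gives $W(c)\subseteq W(d)\subseteq K$, contrary to the definition of $\mathcal W(B)$. If $d$ is in the support of $B$, then, being ordinary, it lies in one of the $W$-sets of $B$. That set contains $W(d)\supsetneq W(c)$, contrary to maximality. So the coin of $d$ is fixed by neither $D$ nor $B$.

Consequently, $N_c\ge j$ requires that none of the first $j$ unfixed matches after $c$, on the path to the final, be lucky in favor of its feeder off that path. These coins are independent and have their original laws. Thus
$$\Pr(N_c\ge j\mid B)\le(1-\delta)^j .$$

If $L=m$, then $N_c<m$ gives $\rho^{-N_c}\le(1-\frac1{2m})^{-m}\le2$. If $L=1/\delta$, then $\rho=1-\delta/2$, and
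$$\mathbb E(\rho^{-N_c}\mid B)\le1+(1-\rho)\sum_{j\ge1}\Big(\frac{1-\delta}{\rho}\Big)^j=2-\delta .$$
This proves (7).

Substitute (4) and (7) into (6), and use $|\mathcal A(B)|,|\mathcal W(B)|\le k$. The result is
$$\mathrm{Var}\,G\le(2L+3)(k\lambda+4k\lambda)\sum_Bw_Bg_B^2P_D(B).\qquad\square$$

## 7 From Samples to Prices

**Proof of Theorem 1.** Since $L\ge2$, Proposition 3 gives $\kappa\le17.5\,kL\lambda\le1/2$. The claims about the chain follow from Proposition 1 and Lemmas 1 and 2.

Start from a sample of $\pi_h$. Since $\pi_h\le e^{\lambda n}\mu$, after $O(\lambda n+\log(1/\epsilon))$ steps the bracket is within total variation distance $\epsilon$ of $\mu$. Averaging $F$ over $O(\epsilon^{-2})$ independent runs proves (a). Each $\mu_s$ with $s\le1$ also satisfies the exposure bound, so (1) proves (b).

For (c), suppose that $F$ names at most $k'$ teams and is not identically zero. Let $\Gamma$ be the union of their routes, so $|\Gamma|\le k'm$. The payoff depends only on the variables in $\Gamma$.

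No match outside $\Gamma$ has a feeder match in $\Gamma$, so under $\pi_h$ we may play the matches outside $\Gamma$ first. Given their results, every valuation of $\Gamma$ has probability at least $\delta^{|\Gamma|}$. Moreover, $H$ varies by at most $2\lambda|\Gamma|$ over these valuations. Hence
$$\mu(F)\ge(\delta e^{-2\lambda})^{k'm}=n^{-O(1)},$$
and polynomially many samples give relative error $\epsilon$. If $F$ is identically zero, the sample average is exactly zero. □

**Proof of Theorem 2.** The spectral gap and claims (a) and (b) follow in the same way from Proposition 2.

When $\delta=1/2$, every subcube is closed. We can therefore sample from $\mu$ conditioned on any satisfiable conjunction of literals: start from a uniform bracket satisfying it, and always include its variables in $K$. Lemma 2 gives the same gap.

Under any such conditioning, each value of a free variable has probability at least $1/(1+e^{2\lambda})>1/4$, because one flip changes $H$ by at most $2\lambda$. The price of a clause is a product of fewer than $n$ such conditional probabilities, so it has an FPRAS.

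For a DNF $F=A_1\vee\dots\vee A_J$ with satisfiable clauses, we use the identity of Karp, Luby, and Madras [12]. If $\#(x)$ is the number of clauses that $x$ satisfies, then
$$\mu(F)=\sum_j\mu(A_j)\,\mathbb E_\mu\big(1/\#(x)\mid A_j\big).$$
Each conditional expectation is the mean of a variable in $[1/J,1]$, so sampling estimates it with small relative error. □

Under either theorem, additive pricing also remains available while the tournament is being played. Fix the coins of the completed matches to any values that produce the observed results. This is a closed subcube, so Lemma 2 applies, and Algorithm 1 simply adds the completed matches to $K$.

## 8 Limits That Cannot Be Raised

### 8.1 The Dependence on Upsets

The reduction below uses only the first two types of securities in [20, Proposition 3].

**Theorem 3** *There are absolute constants $C_0,\epsilon_0>0$ with the following property. Let $\delta=\delta(n)\in[0,1/2]$ be any rational function value computable in time polynomial in $n$. It is NP-hard to estimate the price of a traded security within additive error $\epsilon_0$ in markets with win rates in $\{\delta,1/2,1-\delta\}$ and $\lambda\le C_0/L$. This holds even if every traded security has the form "$T$ wins match $a$" or "$T$ wins match $a$ and $T'$ wins match $a'$".*

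**Proof.** Let $(V,E)$ be a 3-regular graph with maximum cut $M$, and take $\eta$ from Fact 1. Choose the least even $m\ge2$ with $2^{m/2}\ge|V|$, and let $\ell=\lceil\eta L\rceil$. Then $1\le\ell\le m/2$ and $\delta(\ell-1)\le\eta$.

Give each vertex $v$ its own subtournament of $\ell$ rounds. In it, choose a favorite $T_v$ and opponents $O_{v,1},\dots,O_{v,\ell}$, where the route of $O_{v,j}$ joins that of $T_v$ in round $j$. Set the win rates as follows.

- $T_v$ beats $O_{v,1}$ with probability $1/2$, and beats every other team of its subtournament with probability $1-\delta$.
- For $j\ge2$, $O_{v,j}$ beats every team other than $T_v$ that it could meet in rounds $1,\dots,j$ with probability $1-\delta$.
- All other win rates are $1/2$.

Let $y_{v,j}$ indicate that $O_{v,j}$ wins its round-$j$ match, and put $w=1/(\eta\ell)$. Sell $3wb$ shares of each $y_{v,j}$. For each edge $uv$ and each $j$, sell $-2wb$ shares of $y_{u,j}y_{v,j}$. The exposure is $9w\le9/(\eta^2L)$. Up to an additive constant, which does not affect prices,
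$$H=w\ell\,\Phi,\qquad\Phi=\frac1\ell\sum_{j=1}^\ell\sum_{uv\in E}(y_{u,j}+y_{v,j}-2y_{u,j}y_{v,j}).$$
Each inner sum is the size of a cut, so $\Phi\le M$.

Let $V_1$ be one side of a maximum cut. Let $\mathcal E$ be the event that $T_v$ loses its first match for all $v\in V_1$, and wins its first $\ell$ matches for all $v\notin V_1$. Then
$$\pi_h(\mathcal E)\ge\big((1-\eta)/2\big)^{|V|}\ge e^{-|V|}.$$

Given $\mathcal E$, we have $y_{v,j}=0$ for $v\notin V_1$. For $v\in V_1$, we have $y_{v,1}=1$, and for $2\le j\le\ell$ we have $y_{v,j}=1$ with probability $(1-\delta)^j\ge1-2\eta$. Hence $\mathbb E_{\pi_h}(\Phi\mid\mathcal E)\ge(1-2\eta)M$.

Nonnegativity of relative entropy, followed by Jensen's inequality, gives
$$\mathbb E_\mu H\ge\ln\mathbb E_{\pi_h}e^H\ge\ln\pi_h(\mathcal E)+\mathbb E_{\pi_h}(H\mid\mathcal E).$$
Dividing by $w\ell=1/\eta$ and using $M,|V|\le|E|$, we obtain
$$M-3\eta|E|\le\mathbb E_\mu\Phi\le M .$$
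Prices with error $\epsilon_0=\eta/4$ determine $\mathbb E_\mu\Phi$ within $\eta|E|$, and hence $M$ within $4\eta|E|$. Fact 1 completes the proof, with $C_0=9/\eta^2$. □

Since $1/L=\max\{\delta,1/\log_2n\}$, Theorems 1 and 3 give the threshold stated in the abstract. For equal win rates, we can locate the threshold within a factor of two.

**Theorem 4** *Fix $\lambda_0>1$. Unless NP = RP, there is no additive scheme for prices in markets with $h\equiv1/2$ and $\lambda\le\lambda_0$, even if every traded security names two teams.*

**Proof.** As $d\to\infty$, we have $\frac d2\ln\frac d{d-2}\to1$. Choose an even $d\ge4$ and a rational $w>\ln\frac d{d-2}$ with $dw/2\le\lambda_0$.

Given a $d$-regular graph, represent each vertex $v$ by a first-round match $a_v$. For each edge $uv$, sell $wb$ shares of $x_{a_u}\ne x_{a_v}$. The result of a first-round match is determined by $r_T$ for either of its teams. We may therefore let each team of $a_v$ be named by half of the $d$ securities at $v$.

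The exposure is $dw/2$, and $Z=2^{-|V|}\sum_\sigma e^{w\,\mathrm{cut}(\sigma)}$. By (1), an additive scheme for prices would give an FPRAS for $Z$. This contradicts Fact 2 unless NP = RP. □

### 8.2 Relative Error for DNF Securities

The FPRAS of Theorem 2 conditions on a clause. With unequal win rates, such conditioning can make many first-round results depend on a single one.

**Theorem 5** *Fix a rational $0<\delta<1/2$ and any $\lambda_0>0$. Unless NP = RP, there is no FPRAS for the price of a single clause in markets with win rates in $\{\delta,1/2,1-\delta\}$ and $\lambda\le\lambda_0$. This holds even if every traded security names two teams and no team is named twice.*

**Proof.** Choose a rational $w\in(0,\lambda_0]$, and let
$$\theta=1-2\delta,\qquad\alpha_\pm=1+(e^w-1)(1\pm\theta^2)/2 .$$
Choose a constant $t$ with $\beta:=(\alpha_+/\alpha_-)^t>3$.

Given a 3-regular graph, give each vertex its own subtournament of $\ell=3t+1$ rounds. Designate one of its first-round matches as the *hub*. For each $j=2,\dots,\ell$, designate as a *spoke* one first-round match whose path to the final joins that of the hub in round $j$. The team on side $\sigma$ of a hub beats the team on side $\tau$ of one of its spokes with probability $1-\delta$ if $\sigma=\tau$, and with probability $\delta$ otherwise. All other win rates are $1/2$.

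Let $A$ say that each spoke winner advances to meet the winner of its hub, and that each hub winner wins through round $\ell$. This is a conjunction of literals, say $p$ of them, on matches after round 1.

Given the result of a hub, each of its spokes contributes a factor $1-\delta$ or $\delta$ to the probability of $A$, with equal chances. Hence $\pi_h(A)=2^{-p}$. Moreover, under $\pi_h(\cdot\mid A)$ the hub results are independent and uniform. Given those results, each spoke independently agrees with its hub with probability $1-\delta$.

For each edge $uv$, pair $t$ spokes of $u$ with $t$ spokes of $v$, using every spoke once. For each pair, sell $wb$ shares of "these two matches have different values", naming one team from each match. The exposure is $w$. Without conditioning, all first-round results are independent and fair, so $Z=((1+e^w)/2)^{t|E|}$.

Given $A$ and the hub results, two paired spokes differ with probability $(1+\theta^2)/2$ if their hubs differ, and with probability $(1-\theta^2)/2$ otherwise. Therefore
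$$\mu(A)=\frac{2^{-p-|V|}\,\alpha_-^{t|E|}}{Z}\sum_{\sigma\in\{0,1\}^V}\beta^{\mathrm{cut}(\sigma)} .$$
The factor in front of the sum is explicit, and the tournament needs only $O(|V|)$ teams. Fact 2 with $d=3$ completes the proof. □

## 9 Future Work

Several questions remain. For equal win rates, where between $b/2$ and $b$ is the exact threshold? For general win rates, can the factor $k$ be removed from Theorem 1, as it can in Theorem 2? Do $O(\log n)$ steps of Algorithm 1 suffice? Our lower bounds use specially chosen win rates, so it would also be useful to compute a safe limit for each team from an actual table $h$.
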